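# Multi-criteria Anomaly Detection with Unknown Weights: The Optimal Sample-Size Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much training data is needed to detect anomalies under $K$ dissimilarity criteria whose weights are unknown. Suppose that, under some weights, the nominal distribution is covered by $M$ clusters of diameter at most $t$ and the anomaly is farther than $t$ from all of them. If the weights and $t$ are known, $M/\alpha$ samples suffice at false alarm level $\alpha$. For fixed $K$ and criteria of finite doubling dimension, we prove that the worst-case sample size with unknown weights is $M^{\beta_K}/\alpha$, up to logarithmic factors. The exponents $\beta_K=1,\frac32,\frac85,\frac74,\frac{55}{31},\dots$ satisfy an explicit recursion and stay below $2$. A weight-free detector based on partial Pareto dominance attains this rate. In contrast, nearest neighbor tests that choose their weights before seeing the test sample can fail with order $M^K$ samples if they use one weight vector, and with order $M^2$ samples if they use any fixed number. For arbitrary dissimilarities and fixed $K\ge2$, the optimal exponent is $2$.

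## 1 Introduction

A similarity-based anomaly detector raises an alarm when a test sample is unlike the nominal training samples. There are often several ways to be unlike: a trajectory may be unusual in its speed, in its shape, or only in the two together. One can merge such criteria into a weighted sum, but there are no labeled anomalies from which to learn the weights, and different anomalies may need different weights.

Hsiao, Xu, Calder and Hero [1] introduced Pareto depth analysis (PDA) to avoid this choice. They argued for its superiority over weighted sums by counting the Pareto-optimal points that weighted sums miss. Those counts do not bound the false alarm or detection probability of any test. This leaves open the statistical question behind their work: *how much data is needed to detect, without knowing the weights, every anomaly that the right weights would expose?*

In this paper we answer the question in the worst case, up to logarithmic factors, for any fixed number $K$ of criteria. We measure the difficulty of an anomaly by the number $M$ of clusters needed to cover the nominal distribution at a resolution where the anomaly stands apart. A user who is told the weights and the resolution needs on the order of $M$ samples. For criteria of finite doubling dimension, a user who is not told needs $M^{\beta_K}$, where

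$$
\beta_1=1,\qquad \beta_K=1+\max_{i+j=K,\ i,j\ge1}\ \frac{\beta_i\beta_j}{\beta_i+\beta_j}.\tag{1}
$$

| $K$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $\beta_K$ | 1 | 3/2 | 8/5 | 7/4 | 55/31 | 47/26 | 123/67 | 15/8 |

Thus unknown weights cost a power of $M$, already for the criteria $|\Delta x|$ and $|\Delta y|$ in the plane. Yet the sample size is subquadratic for every fixed $K$. The detector that attains this rate has no weights and does not need to know $M$. We also prove that it beats, by a power of $M$, nearest neighbor tests that use a bounded number of weight vectors chosen before the test sample arrives.

Section 2 reviews earlier work. Section 3 introduces Pareto views and the extremal theorem that produces (1). Section 4 turns this theorem into a detector and shows that its sample size is optimal. Section 5 compares the detector with linear scalarization. Proofs are collected in the appendices.

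## 2 Related work

The analysis of PDA in [1] and its journal version [2] concerns the first Pareto front of independent points. Calder, Esedoglu and Hero [3] found the continuum limit of the deeper fronts, and Abbasi, Calder and Oberman [4] used it to accelerate PDA. These results describe the fronts, whereas ours bound the errors of detectors. We do not analyze the PDA score itself.

For one criterion, detection by distance to the training set goes back to Devroye and Wise [5]. Our model extends that of Kontorovich, Hendler and Menahem [6], in which anomalies are separated from the nominal support. The false alarm rate is then a missing mass, which Berend and Kontorovich [7] bounded by a covering number divided by the sample size. See [8, 9] for later single-criterion analyses. We calibrate scores by their ranks, as in k-LPE [10] and conformal prediction [11]. Our reduction from sample size to an extremal problem uses the standard leave-one-out and rare-point arguments [12].

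Three further tools are borrowed. The first is the fact that a box spanned by two points of a finite set contains a fixed fraction of the set, a weak form of a theorem of Bárány and Lehel [13]; see also [14]. The second is the net tree of a doubling metric [15]. The third is the metric Ramsey theorem of Mendel and Naor [16].

The closest combinatorial work we know is that of Rey [17] on the total number of pairwise coordinatewise minima of an antichain. We count a similar quantity from one point at a time, in an arbitrary set. To our knowledge, the exponents (1) have not appeared before.

## 3 Pareto views

Inequalities between vectors are coordinatewise, and $\wedge,\vee$ denote the coordinatewise minimum and maximum. Let $S\subset\mathbb Z^K$ be a finite set of items, with smaller coordinates being better. Pareto fronts use only those pairs that are comparable in all $K$ criteria. We retain partial comparisons as well. The *view* of $y$ from $z$ is the vector

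$$
\pi_z(y)_l=\begin{cases}y_l,& y_l\le z_l,\\ *,& y_l>z_l.\end{cases}
$$

It shows $y$ in the criteria where $y$ is at least as good as $z$, and hides it in the others. The *view count* of $z$ is $m_S(z)=|\{\pi_z(y):y\in S\}|$. For $K=1$ it is within one of the rank of $z$.

### 3.1 Mathematical properties of view counts

At most $M$ items have rank $M$ or less. The following theorem is the sharp counterpart of this fact for $K$ criteria.

**Theorem 1.** *For each $K$ there is a constant $C_K$ with the following properties.*

*(a) For every finite $S\subset\mathbb Z^K$ and real $M\ge1$, at most $C_KM^{\beta_K}$ points $z\in S$ have $m_S(z)\le M$.*

*(b) For every $n\ge1$ there is an $n$-point set $S\subset\mathbb Z^K$ with $m_S(z)\le C_Kn^{1/\beta_K}$ for all $z\in S$.*

*Moreover $2-2/K<\beta_K\le 2-1/K$, with equality on the right when $K$ is a power of two.*

Appendix A contains the proof. The criteria can be split into two groups so that a fixed fraction of the points in (a) fit in a table with $M$ rows and $M$ columns. View counts within a row and within a column then multiply, which leads to (1).

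## 4 Multi-criteria anomaly detection

The criteria $d_1,\dots,d_K$ are measurable, symmetric, nonnegative functions on pairs of samples, with $d_l(x,x)=0$. As in [1], the vector $D(x,y)=(d_1(x,y),\dots,d_K(x,y))$ is called a *dyad*. The training samples $X_1,\dots,X_N$ are i.i.d. with an unknown law $\mu$. A detector has *level* $\alpha$ if, for every $\mu$, it flags an independent test sample from $\mu$ with probability at most $\alpha$. Probabilities include the draw of the training set.

For $r\in[0,\infty]^K$, an *$r$-cluster* is a set all of whose dyads are at most $r$. Let $M\ge1$ be an integer. A point $x$ is *$M$-separated* from a set $S$ if, for some $r$,

1. $S$ is a union of at most $M$ $r$-clusters, and
2. no $y\in S$ has $D(x,y)\le r$.

When $S$ is a sample, we say *$(M,k)$-separated* if condition 2 is relaxed to allow fewer than $k$ such samples $y$. An *$M$-anomaly* of $\mu$ is a point that is $M$-separated from a set of $\mu$-measure one. The vector $r$ is unknown and may differ between anomalies.

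We call a criterion *finite-dimensional* if it is a positive power of a doubling pseudometric. Doubling means that every set of diameter at most $2t$ is a union of $\Lambda$ sets of diameter at most $t$. Examples are Euclidean and squared Euclidean distances between feature vectors of fixed length, and in particular the *coordinate criteria* $d_l(x,y)=|x_l-y_l|$ on $\mathbb R^K$. Different criteria may depend on each other in any way. Unless stated otherwise, constants $c,C$ depend only on $K$, $\Lambda$ and the powers.

For finite-dimensional criteria, our definition covers all weighted sums. Call $x$ a *linear $M$-anomaly* if there are weights $w\ge0$, a threshold $t>0$ and a set $S$ of measure one such that $S$ is a union of $M$ sets of $(w\cdot D)$-diameter at most $t$, and $w\cdot D(x,y)>t$ for all $y\in S$. Put $r_l=t/(Kw_l)$. Then condition 2 holds. Each of the $M$ sets is a $Kr$-cluster and so splits into $C$ $r$-clusters. Hence $x$ is a $CM$-anomaly.

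### 4.1 Anomaly detection using view counts

Suppose the criteria are finite-dimensional. Taking powers does not affect separation, so we work with the underlying pseudometrics.

Pool the test and training samples as $Z_1,\dots,Z_n$, where $n=N+1$, and let $h=\lceil\log_2n\rceil$. For each criterion $l$, arrange the indices in the order given by Lemma 2 of Appendix B. For a coordinate criterion, ordinary sorting will do. For $0\le j\le h$, cut this order into consecutive blocks of $2^j$ indices, the last block possibly shorter. Let $B_{l,j}(i)$ be the block containing $i$.

For $j<h$, let $\rho_{l,j}(i)$ be the $d_l$-diameter of the parent block $B_{l,j+1}(i)$, rounded up to a power of two if it is nonzero. Put $\rho_{l,h}=\infty$.

Now fix $\mathbf j=(j_1,\dots,j_K)\in\{0,\dots,h\}^K$. The view of $i'$ from $i$ has $l$th entry $B_{l,j_l}(i')$ if $\rho_{l,j_l}(i')\ge\rho_{l,j_l}(i)$, and $*$ otherwise. Let $m_{\mathbf j}(i)$ be the number of distinct views from $i$. Given a neighbor parameter $k\ge1$, call $i$ *sparse* at $\mathbf j$ if $\bigcap_lB_{l,j_l}(i)$ has at most $k$ members. The score is

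$$
v(i)=\min\{m_{\mathbf j}(i): i\text{ is sparse at }\mathbf j\}.
$$

It is finite because every index is sparse at $\mathbf j=0$. A small score indicates an anomaly: a coarse description of the data already singles the sample out.

> **Algorithm 1: Pareto view anomaly detector.**
>
> 1. Pool the test sample $X$ with the training samples and shuffle them uniformly. Let $i_0$ be the position of $X$.
> 2. For each criterion, compute the order, the blocks and the values $\rho_{l,j}$.
> 3. Compute $v(i)$ for $i=1,\dots,n$.
> 4. Flag $X$ if $p(X):=\frac1n|\{i:v(i)\le v(i_0)\}|\le\alpha$.

Let $\Delta\ge1$ bound the ratio between any two nonzero values of the same criterion on the pooled sample.

**Theorem 2.** *For fixed $K$ and finite-dimensional criteria, Algorithm 1 has level $\alpha$ and runs in time $O(N^2\log^K(2N))$ per test sample, given the dyads. Whenever $X$ is $(M,k)$-separated from the training sample,*

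$$
p(X)\le \frac{Ck\log^K(2N)}{N}\,\min\left\{M^{\beta_K},\ M\log^K(2\Delta)\right\}.\tag{2}
$$

The proof is in Appendix B. The bound (2) is deterministic and holds for all $M$ and all $r$ at once. Its second term shows that the detector nearly matches a user who knows the weights when the data span few scales. We show next that its first term is optimal.

### 4.2 The optimal sample size

Let $N^*(M,\alpha)$ be the least $N$ for which some detector of level $\alpha$ flags every $M$-anomaly of every $\mu$ with probability at least $1/2$. The detector may be randomized, may know $M$, and may use unlimited computation. Throughout, $0<\alpha\le1/4$.

**Theorem 3.** *For any $K$ finite-dimensional criteria,*

$$
N^*(M,\alpha)\le C\,\frac{M^{\beta_K}\log^K(2M)}{\alpha}.
$$

*For the coordinate criteria on $\mathbb R^K$,*

$$
N^*(M,\alpha)\ge c\,\frac{M^{\beta_K}}{\alpha},
$$

*even if only linear $M$-anomalies need to be flagged.*

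The next theorem removes the assumption of finite dimension, and its first part allows stray training samples. We say that separation holds *with margin* $\gamma\ge1$ if condition 2 holds with $\gamma r$ in place of $r$.

**Theorem 4.** *Fix $K\ge2$.*

*(a) For arbitrary criteria, consider the test that flags $X$ if, for some $r$, all but $s$ training samples lie in $M$ $r$-clusters and fewer than $k$ training samples have $D(X,X_i)\le r$. Its false alarm probability is at most $C(kM^2+s)/(N+1)$, where $C$ depends only on $K$. In particular, $N^*(M,\alpha)\le CM^2/\alpha$.*

*(b) For each $M\ge4$ there are criteria with $N^*(M,\alpha)\ge cM^2/\alpha$, where $c>0$ is absolute.*

*(c) For each $\varepsilon>0$ there are $\gamma$ and $C$, depending only on $K$ and $\varepsilon$, such that for any $K$ pseudometrics, $CM^{\beta_K+\varepsilon}/\alpha$ samples suffice to flag all $M$-anomalies with margin $\gamma$ at level $\alpha$.*

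The same exponent governs how far a training set can be compressed while remaining accurate under all weights.

**Corollary 1.** *For finite-dimensional criteria, every finite set $S$ has a subset $Q$ of size at most $CM^{\beta_K}\log^K(2M)$ with the following property. Whenever $S$ is a union of $M$ $r$-clusters, each $x\in S$ has $D(x,q)\le r$ for some $q\in Q$. For the coordinate criteria, some sets $S$ require $|Q|\ge cM^{\beta_K}$.*

These three results are proved in Appendix C.

## 5 Comparison with linear scalarization

An *$L$-weight detector* chooses weight vectors $w^1,\dots,w^L\ge0$ and thresholds $t_1,\dots,t_L\ge0$ before seeing the test sample. It flags $X$ if, for some $i$, the distance from $X$ to its $k$th nearest training sample under $w^i\cdot D$ exceeds $t_i$. The choices may use the training set and even $\mu$ itself. This class includes the $k$-NN test with the best weights, and any union of such tests over a grid of $L$ weights.

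**Theorem 5.** *Take the coordinate criteria on $\mathbb R^K$ with $K\ge2$, and an integer $T\ge1$. Let $N\ge C_0L(k+\log(2L))$, where $C_0$ is a sufficiently large absolute constant. Suppose that either*

*(a) $L=1$, $M=T+1$ and $N\le T^K/2$; or*

*(b) $M=4L(T+2)$ and $N\le T^2/2$.*

*Then there is a $\mu$ under which every $L$-weight detector has false alarm probability at least $1/16$, or misses some linear $M$-anomaly with probability greater than $1/(2K)$.*

The proof is in Appendix D. Fix $K\ge2$, $k$, $L$ and $\alpha<1/16$. With on the order of $M^{\beta_K}\log^KM$ samples, Algorithm 1 flags every linear $M$-anomaly with probability one. An $L$-weight detector can still fail with order $M^2$ samples, and a one-weight detector with order $M^K$. This establishes, in terms of error probabilities, the kind of advantage over linear combinations that [1] sought.

## 6 Conclusion

For a fixed number $K\ge2$ of criteria, we determined the worst-case exponent of the sample size for anomaly detection with unknown weights. It is $\beta_K$ for finite-dimensional criteria and $2$ for arbitrary ones. In the first case a weight-free detector attains it in nearly quadratic time.

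We do not know whether the logarithm in Theorem 3 can be removed. The examples behind its lower bound span a very wide range of scales, as (2) forces them to. Finally, our constants grow rapidly with $K$, and no bound can be polynomial in $K$ and $M$ jointly. Indeed, each of the $\binom Ks$ binary vectors with $s$ ones is $2^s$-separated from the others by the coordinates in its support, so Lemma 4 below applies.

## Appendix A: Proof of Theorem 1

We begin with the weak form of the Bárány–Lehel theorem [13] and include its standard proof.

**Lemma 1.** *There is $\theta_K>0$ such that every finite nonempty family $(u^i)_{i\in W}$ in $[-\infty,\infty]^K$ has members $u^a,u^b$ with $u^a\wedge u^b\le u^i\le u^a\vee u^b$ for at least $\theta_K|W|$ indices $i$.*

*Proof.* Put $q=2^{2^K}+1$, $\theta_K=q^{-3}$ and $n=|W|$. If $n<q$, take $a=b$. Otherwise, $K$ applications of the Erdős–Szekeres theorem show that any $q$ indices contain a triple that is weakly monotone in every coordinate. By averaging, there are at least $\binom n3/\binom q3$ such triples. Some pair $a,b$ therefore forms the two ends of at least $(n-2)/(3\binom q3)$ of them. Their middle indices, together with $a$ and $b$, number at least $\theta_Kn$. ∎

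*Proof of Theorem 1.* **The exponents.** By induction, for $i+j=K$,

$$
\frac{\beta_i\beta_j}{\beta_i+\beta_j}\le\frac{\beta_i+\beta_j}4\le1-\frac14\Big(\frac1i+\frac1j\Big)\le1-\frac1K .
$$

Thus $\beta_K\le2-1/K$. The inequality $\beta_{2K}\ge1+\beta_K/2$ gives equality at powers of two. Replacing $(i,j)$ by $(i,j+1)$ in (1) shows inductively that $\beta_K$ is nondecreasing. Hence $\beta_K>2-2/K$.

For a nonempty set $I$ of criteria, we write $\beta_I=\beta_{|I|}$ and $y_I=(y_l)_{l\in I}$.

**Part (a).** Deleting points cannot increase view counts. We may therefore assume that $S$ is nonempty and $m_S(z)\le M$ for all $z\in S$, and bound $|S|$. For $K=1$, the largest point has view count $|S|$, which proves the claim.

Let $K\ge2$ and assume (a) for fewer criteria. Lemma 1 gives $a,b\in S$ such that $S'=\{y\in S:y\le a\vee b\}$ has at least $\theta_K|S|$ points. Let $I=\{l:a_l\ge b_l\}$ and let $J$ be its complement. For $y\in S'$ we have $\pi_a(y)_I=y_I$ and $\pi_b(y)_J=y_J$. So each of $y_I$ and $y_J$ takes at most $M$ values on $S'$. If $I$ or $J$ is empty, then $|S'|\le M$ and we are done.

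Otherwise, divide $S'$ into *rows* according to $y_I$ and into *columns* according to $y_J$. There are at most $M$ of each. We regard a row as a subset of $\mathbb Z^J$ and a column as a subset of $\mathbb Z^I$. Put

$$
A=M^{\beta_J/(\beta_I+\beta_J)},\qquad B=M^{\beta_I/(\beta_I+\beta_J)}.
$$

Then $AB=M$ and $A^{\beta_I}=B^{\beta_J}\le M^{\beta_K-1}$.

Let $S''$ consist of the points of $S'$ whose view count within their own row exceeds $B$. By induction,

$$
|S'\setminus S''|\le M\,C_{|J|}B^{\beta_J}.\tag{3}
$$

We claim that every $z\in S''$ has view count at most $A$ within the part of its column that lies in $S''$. Suppose not. Then this part contains more than $A$ points $x$ with distinct values of $\pi_z(x)_I$. If $y$ is in the row of such an $x$, then $y_I=x_I$ and $x_J=z_J$, so

$$
\pi_z(y)_I=\pi_z(x)_I,\qquad \pi_z(y)_J=\pi_x(y)_J .
$$

Since $x\in S''$, the second vector takes more than $B$ values as $y$ runs through the row. It follows that $m_S(z)>AB=M$, a contradiction.

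The claim and the induction hypothesis give $|S''|\le M\,C_{|I|}A^{\beta_I}$. Together with (3), this yields

$$
|S|\le\theta_K^{-1}(C_{|I|}+C_{|J|})M^{\beta_K}.
$$

**Part (b).** For $K=1$, take $S=\{1,\dots,n\}$. For $K\ge2$, split the criteria into sets $I,J$ whose sizes attain the maximum in (1). Write $\beta=\beta_K$, so that $1/\beta_I+1/\beta_J=1/(\beta-1)\le2$. Put

$$
P=\lceil n^{1-1/\beta}\rceil,\qquad T=\lceil n^{2/\beta-1}\rceil .
$$

Let $S_I\subset\mathbb Z^I$ and $S_J\subset\mathbb Z^J$ be $P$-point sets given by induction. Let $H$ be an integer larger than every coordinate difference within either set, and define

$$
S=\{(u+tH\mathbf 1,\ u'-tH\mathbf 1):u\in S_I,\ u'\in S_J,\ t=1,\dots,T\}.
$$

This set has $TP^2\ge n$ points.

Let $z$ belong to layer $t=s$. A layer $t<s$ is hidden from $z$ in all criteria of $J$, and a layer $t>s$ is hidden in all criteria of $I$. Each such layer contributes at most $P$ views. Layer $s$ is a product, so its view count is the product of the counts in $S_I$ and $S_J$. Therefore

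$$
m_S(z)\le TP+C_{|I|}C_{|J|}P^{1/(\beta-1)}\le4(1+C_{|I|}C_{|J|})\,n^{1/\beta}.
$$

Any $n$ points of $S$ form the required set. ∎

## Appendix B: Implementation and proof of Theorem 2

An ordering of a sample is *$\kappa$-regular* for a criterion if, for every $t\ge0$, a set of diameter at most $t$ meets at most $\kappa$ members of any family of disjoint intervals of diameter greater than $t$. Sorted order on the real line is $2$-regular.

**Lemma 2.** *For a doubling pseudometric, a $2\Lambda^4$-regular ordering of $n\ge2$ samples can be computed in time $O(n^2\log n)$. Every finite ultrametric space has a $2$-regular ordering.*

*Proof.* Choose $j_0$ so that $2^{j_0+3}$ is less than every nonzero distance, and let $Y_{j_0-1}$ contain all the indices. For $j\ge j_0$, let $Y_j$ be a maximal subset of $Y_{j-1}$ with pairwise distances greater than $2^j$. Attach each member of $Y_{j-1}$ to a member of $Y_j$ within distance $2^j$, choosing itself when possible. Order the samples by a depth-first traversal of the resulting tree.

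The descendants of a member of $Y_j$ form a *cell* of level $j$, with that member as its center. Each cell is an interval and lies within distance $2^{j+1}$ of its center.

Let $U$ have diameter at most $t$. Replacing $t$ by $\max(t,2^{j_0+2})$ does not change which sets have diameter at most $t$. So we may choose $j\ge j_0$ with $2^{j+2}\le t<2^{j+3}$. Cells of level $j$ have diameter at most $t$. The centers of those that meet $U$ form a set of diameter at most $2^{j+4}$ with pairwise distances greater than $2^j$. Hence at most $\Lambda^4$ of these cells meet $U$.

An interval of diameter greater than $t$ that meets $U$ meets one of these cells without being contained in it. It therefore contains the first or last element of that cell. This proves regularity.

To build the tree, sort the pairs by distance. At a level $j>j_0$, only pairs with distance in $(2^{j-1},2^j]$ affect the greedy construction of $Y_j$, and levels without such pairs can be skipped. Each pair is examined at one level only, which gives the time bound.

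For an ultrametric, any two balls are nested or disjoint, so some ordering makes every ball an interval. A set of diameter at most $t$ lies in a single closed ball of radius $t$, and that ball has diameter at most $t$. The same endpoint argument gives $\kappa=2$. ∎

**Lemma 3.** *Compute the scores of $n$ samples using $\kappa$-regular orderings.*

*(a) If $Z_i$ is $(M,k)$-separated from the other samples by a vector $r$ whose entries are $0$, $\infty$ or powers of two, then $v(i)\le(2\kappa+1)^KM+1$.*

*(b) For every $\tau\ge1$,*

$$
|\{i:v(i)\le\tau\}|\le k(h+1)^K\min\{C_K\tau^{\beta_K},\ \tau(3+\log_2\Delta)^K\}.
$$

*Proof.* (a) Let $j_l$ be the largest $j$ for which $B_{l,j}(i)$ has $d_l$-diameter at most $r_l$. It exists because $j=0$ qualifies. Every $i'\in\bigcap_lB_{l,j_l}(i)$ has $D(Z_i,Z_{i'})\le r$, so $i$ is sparse at $\mathbf j$.

Consider the $l$th entry of the view of $i'$ from $i$, as $i'$ runs through one of the $M$ clusters. If $j_l=h$, this entry is constant. Otherwise $\rho_{l,j_l}(i)>r_l$. If the entry is not $*$, then $\rho_{l,j_l}(i')>r_l$ too. Because $r_l$ is zero or a power of two, the parent block $B_{l,j_l+1}(i')$ then has diameter greater than $r_l$.

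The cluster meets at most $\kappa$ such parent blocks, and each has at most two children. So the entry takes at most $2\kappa+1$ values. Each cluster thus contributes at most $(2\kappa+1)^K$ views, and $i$ itself contributes one.

(b) There are $(h+1)^K$ choices of $\mathbf j$. Fix one, and let $W$ be the set of indices that are sparse at $\mathbf j$ and have $m_{\mathbf j}(i)\le\tau$.

In criterion $l$, number the blocks of level $j_l$ in nonincreasing order of $\rho_{l,j_l}$, breaking ties arbitrarily. Let $\lambda(i)\in\mathbb Z^K$ list the numbers of the blocks containing $i$, and let $S=\{\lambda(1),\dots,\lambda(n)\}$.

If the view of $i'$ from $i$ has $*$ in position $l$, then $\lambda_l(i')>\lambda_l(i)$. Otherwise it reveals $\lambda_l(i')$. This view therefore determines $\pi_{\lambda(i)}(\lambda(i'))$, so $m_S(\lambda(i))\le m_{\mathbf j}(i)$. At most $k$ sparse indices share a value of $\lambda$. Theorem 1(a) now gives $|W|\le kC_K\tau^{\beta_K}$.

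For the second bound, group $W$ by the vector $(\rho_{l,j_l}(i))_l$, which takes at most $(3+\log_2\Delta)^K$ values. Members of one group see each other in every criterion. So a group has at most $\tau$ values of $\lambda$, and at most $k\tau$ members. ∎

*Proof of Theorem 2.* If $X$ is drawn from $\mu$, then $i_0$ is uniform and independent of $(Z_1,\dots,Z_n)$. The scores depend only on this sequence. For any scores, at most $\alpha n$ indices $i$ satisfy $|\{i':v(i')\le v(i)\}|\le\alpha n$. Hence the level is $\alpha$.

Suppose $X$ is $(M,k)$-separated by $r$. Round each finite nonzero $r_l$ down to a power of two. This preserves condition 2 in its relaxed form and multiplies the number of clusters by at most $\Lambda^K$. Lemmas 2 and 3(a) give $v(i_0)\le CM$, and Lemma 3(b) gives (2).

The block diameters cost $\sum_{j\le h}O(n2^j)=O(n^2)$ operations per criterion. For each pair $(\mathbf j,i)$, the views can be coded as vectors in $\{0,\dots,n\}^K$ and counted by radix sort in time $O(Kn)$. Sparseness is checked in the same time. Together with Lemma 2, this gives a total of $O(Kn^2(h+1)^K)$. ∎

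## Appendix C: Proofs of Theorems 3 and 4 and Corollary 1

Call a finite set $V$ *$M$-isolated* if every $x\in V$ is $M$-separated from $V\setminus\{x\}$. Subsets of $M$-isolated sets are $M$-isolated. Let $F(M)$ be the supremum of their sizes.

**Lemma 4.** *For any criteria and $0<\alpha\le1/4$,*

$$
\frac{F(M)-1}{16\alpha}\le N^*(M,\alpha)\le\frac{F(M)}\alpha .
$$

*Proof.* For the upper bound, flag $X$ when it is $M$-separated from the training sample. Every $M$-anomaly is flagged almost surely. Among $N+1$ samples, those that are $M$-separated from the rest are distinct and form an $M$-isolated set. By exchangeability, the false alarm probability is at most $F(M)/(N+1)$. Take $N=\lceil F(M)/\alpha\rceil-1$.

For the lower bound, let $\{x_0,x_1,\dots,x_n\}$ be $M$-isolated, with $n\ge1$. Let $\mu$ give mass $4\alpha/n$ to each of $x_1,\dots,x_n$ and the remaining mass to $x_0$. Obtain $\mu_i$ by moving the mass of $x_i$ to $x_0$. Then $x_i$ is an $M$-anomaly of $\mu_i$.

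The laws of the training sets under $\mu$ and $\mu_i$ differ in total variation by at most $4\alpha N/n$. A successful detector trained on $\mu$ therefore flags $x_i$ with probability at least $1/2-4\alpha N/n$. Its level forces

$$
\alpha\ge4\alpha\Big(\frac12-\frac{4\alpha N}n\Big),
$$

that is, $N\ge n/(16\alpha)$. ∎

**Lemma 5.** *If the criteria are all finite-dimensional, or all ultrametrics, then $F(M)\le CM^{\beta_K}\log^K(2M)$. For ultrametrics, $C$ depends only on $K$.*

*Proof.* Let $V$ be $M$-isolated with $n\ge2$ points. We first arrange that all radii are $0$, $\infty$ or powers of two. In the finite-dimensional case, round them as in the proof of Theorem 2. In the ultrametric case, lower each radius to the largest distance in $V$, possibly zero, that does not exceed it. Then relabel the nonzero distances increasingly by powers of two.

Compute the scores of $V$ with $k=1$. By Lemmas 2 and 3(a), they are all at most $CM$. Lemma 3(b) gives $n\le CM^{\beta_K}\log^K(2n)$. Since $\log^K(2n)\le C\sqrt n$, we obtain $n\le CM^4$. Substituting this into the logarithm proves the lemma. ∎

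*Proof of Theorem 3.* The upper bound follows from Lemmas 4 and 5.

For the lower bound, Theorem 1(b) gives $S\subset\mathbb Z^K$ with $\lfloor(M/C_K)^{\beta_K}\rfloor$ points and all view counts at most $M$. Put $R=K+2$ and map $y\in S$ to

$$
\tilde y=(R^{-y_1},\dots,R^{-y_K})\in\mathbb R^K .
$$

Fix $z\in S$ and let $r_l=R^{-z_l-1}$. Points with the same view from $z$ agree in the visible coordinates, and their hidden coordinates are mapped into $(0,r_l]$. So the image of $S$ is a union of at most $M$ $r$-clusters. If $y\ne z$, then $y_l\neq z_l$ for some $l$, and

$$
|\tilde y_l-\tilde z_l|\ge(R-1)r_l>Kr_l .
$$

The image is therefore $M$-isolated. With $w_l=1/r_l$ and $t=K$, the same estimates show that the anomalies used in Lemma 4 are linear $M$-anomalies.

Lemma 4 now gives the bound when $|S|\ge2$. For the remaining bounded values of $M$, use any two distinct points of $\mathbb R^K$ and reduce $c$. ∎

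*Proof of Theorem 4.* (a) Among $N+1$ samples, let $W$ be the set of indices that would be flagged against the others. Let $r^i$ be a vector witnessing $i\in W$. If $W$ is nonempty, Lemma 1 gives $a,b\in W$ such that $W'=\{i\in W:r^i\ge r^a\wedge r^b\}$ has at least $\theta_K|W|$ members.

Intersect the clusters for $a$ with those for $b$. This gives at most $M^2$ sets, each an $(r^a\wedge r^b)$-cluster, that cover all but $2s+2$ indices. Any of them that contains some $i\in W'$ is an $r^i$-cluster, and so has at most $k$ members. Hence

$$
\theta_K|W|\le kM^2+2s+2 .
$$

Exchangeability gives the false alarm bound. The case $k=1$, $s=0$ bounds $N^*$.

(b) Let $m=\lfloor M/2\rfloor$ and $n=m^2$, and list $\{1,\dots,m\}^2$ as $(a_i,b_i)$, $i=1,\dots,n$. On the sample space $\{1,\dots,n\}$, define two criteria by setting, for $i<j$,

$$
D(i,j)=\begin{cases}(j+1,\ 0),&a_i=a_j,\\ (0,\ n+2-i),&b_i=b_j,\\ (n+1,\ n+1),&\text{otherwise.}\end{cases}
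$$

Any further criteria are zero. For $1\le t\le n$, let $r=(t,n+1-t)$. Then $D(i,j)\le r$ exactly when $a_i=a_j$ and $j<t$, or $b_i=b_j$ and $i>t$.

In particular, no dyad between $t$ and another point is at most $r$. Grouping the points before $t$ by $a_i$ and those after $t$ by $b_i$ gives at most $2m\le M$ $r$-clusters. Thus $F(M)\ge m^2$, and Lemma 4 applies.

(c) The upper bound of Lemma 4 holds, with the same proof, for separation with a margin. It is therefore enough to bound the size of a set $V$ that is $M$-isolated with margin $\gamma$. Adding a sufficiently small positive number to all off-diagonal dissimilarities and all radii preserves this property. So we may assume that the criteria are metrics on $V$.

Theorem 1.1 of [16] states that, for $0<\eta<1$, every $n$-point metric space has a subset of size at least $n^{1-\eta}$ carrying an ultrametric $u$ with $d\le u\le(128/\eta)d$. Put $\gamma=128/\eta$ and apply this theorem to the criteria in turn. We obtain $V'\subset V$ with $|V'|\ge|V|^{(1-\eta)^K}$, and ultrametrics $u_l$ on $V'$ with $d_l\le u_l\le\gamma d_l$.

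An $r$-cluster for the $d_l$ is a $\gamma r$-cluster for the $u_l$, and the margin gives condition 2 for the $u_l$ at $\gamma r$. So $V'$ is $M$-isolated for the $u_l$. Lemma 5 yields

$$
|V|^{(1-\eta)^K}\le CM^{\beta_K}\log^K(2M).
$$

Choosing $\eta$ small in terms of $K$ and $\varepsilon$ completes the proof. ∎

*Proof of Corollary 1.* Work with the underlying pseudometrics and build the tree of Lemma 2 on $S$ for each criterion. For $x\ne y$, let $u_l(x,y)=2^j$, where $j$ is the first level at which $x$ and $y$ share a cell. Each $u_l$ is an ultrametric.

Suppose $S$ is a union of $M$ $r$-clusters. The proof of Lemma 2 gives, for each $l$, a level whose cells have diameter at most $r_l$ and such that each cluster meets at most $\Lambda^4$ cells. If $r_l=\infty$, take a level with one cell. Intersecting these cells over $l$ partitions $S$ into at most $\Lambda^{4K}M$ nonempty pieces, each an $r$-cluster.

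Let $Q$ be a minimal set that meets every piece arising from every such $r$. By minimality, each point of $Q$ is the only point of $Q$ in some piece. Hence $Q$ is $\Lambda^{4K}M$-isolated for the $u_l$, and Lemma 5 bounds its size.

Conversely, for the set constructed in the proof of Theorem 3, no point can be omitted from $Q$. For the bounded values of $M$ where that set is empty, use a single point. ∎

## Appendix D: Proof of Theorem 5

In both cases we construct $\mu$ and assume that each linear $M$-anomaly is missed with probability at most $1/(2K)$. We then show that the false alarm probability is at least $1/16$.

**Case (a).** Let $\mu$ put mass $1/2$ at the origin and spread mass $1/2$ uniformly over $\{1,\dots,T\}^K$. Let $x^l$ be the negative of the $l$th unit vector. It is a linear $(T+1)$-anomaly: put weight one on criterion $l$, weight zero elsewhere, and use threshold $1/2$.

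The origin is sampled at least $k$ times with probability at least $3/4$. So with probability at least $1/4$, this happens and all $K$ points $x^l$ are flagged. On that event the detector's weights and threshold satisfy $w_l>t$ for every $l$. Distinct support points are then at weighted distance greater than $t$, so every unsampled grid point is flagged. These points have mass at least $1/4$, because $N\le T^K/2$. The false alarm probability is at least $1/16$.

**Case (b).** We use the first two coordinates and set the others to zero. Let $m=4L$, $a_i=(4T)^{-i}$ and $b_i=(4T)^i$. For $i=1,\dots,m$, define the point $x^i=(3i,0)$, its two *guards* $x^i+(a_i,0)$ and $x^i+(0,b_i)$, and the grid

$$
G_i=\{(3i+1+ua_{i+1},\ u'b_i):u,u'\in\{1,\dots,T\}\}.
$$

Let $\mu$ give mass $1/(4m)$ to each guard and spread mass $1/(2m)$ uniformly over each grid.

Each $x^i$ is a linear $M$-anomaly, with weights $(1/a_i,1/b_i)$ and threshold $1/2$. Its distance from the support is at least $1$. For $j\ge i$, the $T$ horizontal lines of $G_j$ have diameter at most $1/4$. For $j<i$, the same holds for the $T$ vertical lines. Together with the guards, these lines cover the support by $m(T+2)=M$ sets.

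Call $G_i$ *resolved* if one of the detector's pairs $(w,t)$ satisfies $w_1a_{i+1}>t$ and $w_2b_i>t$. Support points outside $G_i$ differ from those inside by more than $a_{i+1}$ in the first coordinate. So each point of a resolved grid is farther than $t$ from every other support point, and is flagged if it was not sampled. Since $N\le T^2/2$, each resolved grid contributes at least $1/(4m)$ to the conditional false alarm probability.

Let $E$ be the event that every guard is sampled at least $k$ times. For large $C_0$, the Chernoff and union bounds give $\Pr(E)\ge3/4$. On $E$, a pair $(w,t)$ that flags $x^i$ must have $w_1a_i>t$ and $w_2b_i>t$. If it also flags $x^{i'}$ with $i'>i$, then $w_1a_{i+1}\ge w_1a_{i'}>t$, so $G_i$ is resolved.

Thus on $E$ every flagged point $x^i$, apart from the last one for each of the $L$ pairs, yields its own resolved grid. Each $x^i$ is flagged with probability at least $3/4$. The expected number of resolved grids is therefore at least

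$$
m\Big(\frac34-\frac14\Big)-L=L,
$$

and the false alarm probability is at least $L/(4m)=1/16$. ∎
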